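# Which Trajectory-Level Objectives Are Bellman-Learnable in Offline Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren and Xie (2026) analyze offline reinforcement learning with outcome labels and a nonlinear objective $\sigma(r_1,\dots,r_H)$. They assume that $\sigma$ obeys an affine Bellman recursion and leave open which other objectives can be learned. We answer this question for learning by Bellman regression. First, when critics may read the history, no structure is needed. Under realizability and completeness, every bounded objective can be optimized with error $\widetilde O(H\sqrt{C_{sa}/n})$ plus the transfer error of the outcome model, where $C_{sa}$ is the concentrability of the original state–action pairs. Second, when critics see only the current state and action, one quantity governs the problem: the approximate factorization norm $\gamma_\sigma$ of the prefix–suffix matrices of $\sigma$. For every $\sigma$ on a finite reward alphabet, the sample complexity is $\gamma_\sigma^2$, up to polynomial factors and a polynomial change of accuracy, when approximation errors may be as large as the sampling error. The lower bound holds for every recursion, linear or not, and any number of critics. With exact function classes, using fewer than order $\gamma_\sigma^2$ critics is equally fatal. Max-reward, shortfall and target-probability objectives have polynomial cost. Visiting all of $m$ goals costs $\exp(\widetilde\Theta(\sqrt m))$, although its reward machine needs about $2^m$ states.

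## 1 Introduction

Many sequential tasks are scored as a whole. A search is judged by the best candidate it finds, a treatment by whether the patient reaches a target, and a household robot by whether every chore gets done. Logs of such tasks often contain the trajectory and its score, with no reward for individual steps.

Ren and Xie (2026) model the score as a known aggregation $\sigma$ of latent per-step rewards, and they separate two difficulties. The labels may say little about the latent rewards, which they measure by a coefficient $\kappa_\mu(\sigma)$. The objective may also fail to support dynamic programming. To handle the second difficulty, they assume that $\sigma$ is computed by a scalar recursion that is affine in the continuation value, and they pay a further coefficient $\chi_\mu(\sigma)$. The assumption excludes max-reward and threshold objectives. The coefficient can be exponential or infinite even for the all-success objective, which is affine. They name a characterization of learnable objectives as the main open direction.

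This paper settles the second difficulty. We start with the most permissive kind of value function.

> *Does value-based offline RL need any structure in the objective?*

It does not, if critics may read the history (Theorem 1). Adding the history to the state would give a Bellman equation, but it would also replace state–action coverage by trajectory coverage, which can be exponentially worse. We avoid this loss by comparing critics in pairs. Each logged transition is relabeled with the history on which the two critics disagree most. The test controls the Bellman error for all histories at once, at the usual statistical price. In particular, $\chi_\mu(\sigma)$ can be removed.

A complete class of history-dependent critics is a strong requirement. Standard theory, including that of Ren and Xie, uses functions of the current state and action. So do successor features, distributional sketches, and methods with one critic per state of a reward machine. This leads to the main question.

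> *Which objectives can be learned with critics that see only the current state and action?*

Cut a reward sequence into a prefix $u$ and a suffix $v$, and view $\sigma(uv)$ as a matrix. Let $\gamma_\sigma(\eta)$ be its $\eta$-approximate factorization norm, maximized over cuts. Suppressing polynomial factors in the usual parameters, we prove

$$
\gamma_\sigma(8\varepsilon)^2\;\lesssim\;\text{sample complexity at accuracy }\varepsilon\;\lesssim\;\gamma_\sigma\!\Big(\frac{\varepsilon}{56H\sqrt{C_{sa}}}\Big)^2 .
$$

The upper bound builds a Bellman recursion from separate factorizations at the different cuts. These need not be compatible with one another. The lower bound turns a dual certificate for the norm into an MDP. In that MDP, the information needed to act is almost invisible to every bounded statistic of future rewards, so one construction defeats all recursions.

**Our contributions.** We give a model-free algorithm for arbitrary trajectory-level objectives under single-policy state–action coverage (Theorem 1). For state–action critics, we prove an upper bound and a lower bound for every aggregation rule (Theorems 2 and 3). Together they give a necessary and sufficient condition for polynomial sample complexity (Theorem 4). We then evaluate the condition on the examples of Ren and Xie and on several others.

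## 2 Preliminary

**MDPs, histories, and policies.** The steps are $h=0,\dots,H$, with $H\ge2$. Layer $h$ has a finite set $\mathcal X_h=\mathcal S_h\times\mathcal A_h$ of state–action pairs, which may be arbitrarily large. The state $s_0$ is fixed, and $s_{h+1}\sim P_h(\cdot\mid x_h)$ for an unknown kernel $P$. Step $0$ carries no reward and serves to make $s_1$ random. A trajectory is $\tau=(x_0,\dots,x_H)$.

Let $\Omega_h=\mathcal X_0\times\dots\times\mathcal X_{h-1}$ be the set of all histories before step $h$, feasible or not. A policy draws $a_h\sim\pi_h(\cdot\mid\omega,s_h)$ with $\omega\in\Omega_h$. It is *Markov* if it ignores $\omega$. The law of $x_h$ under $\pi$ is $d_h^\pi$.

**Objectives.** The outcome function $R^\star$ maps trajectories to $[0,1]$ and belongs to a known finite class $\mathcal G$. Put $J(\pi)=\mathbb E_\pi R^\star(\tau)$, and let $\pi^\star$ maximize $J$ over a known finite class $\Pi$.

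In the *aggregated* case, $\mathcal G=\{R(\cdot\,;r):r\in\mathcal R\}$ and $R^\star=R(\cdot\,;r^\star)$, where

$$R(\tau;r)=\sigma\big(r_1(x_1),\dots,r_H(x_H)\big).$$

Here $\sigma$ is known, and $L$ denotes its Lipschitz constant for the $\ell_1$ norm.

**Offline data and coverage.** The dataset $\mathcal D$ holds $n$ independent pairs $(\tau,Y)$. Each $\tau$ is drawn from a behavior policy $\mu$, and $Y\in[0,1]$ has conditional mean $R^\star(\tau)$. We write $\mathbb E_{\mathcal D}$ for the empirical mean. Coverage is measured by

$$C_{sa}(\pi)=\max_{h,x}\frac{d_h^\pi(x)}{d_h^\mu(x)}.$$

**Transfer of the outcome model.** Define

$$\Delta_\pi(t)=\max\big\{\mathbb E_\pi[R^\star-R]:\ R\in\mathcal G,\ \mathbb E_\mu(R-R^\star)^2\le t^2\big\}.$$

This is the uncertainty left by outcome regression when the dynamics are known. In the aggregated case, the coefficient $\kappa_\mu(\sigma)$ of Ren and Xie is the least $\kappa\ge0$ such that

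$$\sum_h\mathbb E_\mu(r_h-r_h')^2\le\kappa\,\mathbb E_\mu\big(R(\tau;r)-R(\tau;r')\big)^2\qquad\text{for all }r,r'\in\mathcal R.$$

The Lipschitz property, a change of measure and Cauchy–Schwarz give

$$\Delta_\pi(t)\le L\sqrt{\kappa_\mu(\sigma)HC_{sa}(\pi)}\;t. \tag{1}$$

**Asymptotic notation.** In formal statements, $\lesssim$ and $O(\cdot)$ hide universal constants. Tildes also hide logarithmic factors.

## 3 Offline RL with an Arbitrary Objective

In this section $\mathcal G$ is arbitrary, so the aggregation rule may be unknown or may not exist. Policies may depend on the history.

For $h<H$, the learner has a finite class $\mathcal Q_h$ of critics $F:\Omega_h\times\mathcal X_h\to[0,1]$. Set $\mathcal Q_H=\mathcal G$. For $F'\in\mathcal Q_{h+1}$, define the sampled target and its mean by

$$y^{\pi,F'}(\omega,x,s')=\mathbb E_{a'\sim\pi_{h+1}(\cdot\mid(\omega,x),s')}F'\big((\omega,x),(s',a')\big),$$

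$$(\mathcal B^\pi F')(\omega,x)=\mathbb E_{s'\sim P_h(\cdot\mid x)}\,y^{\pi,F'}(\omega,x,s').$$

Errors are measured by $\|F\|_\nu^2=\mathbb E_{x\sim\nu}\max_{\omega}F(\omega,x)^2$. The maximum is inside the expectation because a policy can correlate the history with the current state.

### 3.1 Algorithm

**Empirical criteria.** For $F,G\in\mathcal Q_h$, fix a *witness history* $\omega_{F,G}(x)\in\arg\max_\omega|F-G|(\omega,x)$. Define

$$\mathcal E_h(\pi,F,F')=\max_{G\in\mathcal Q_h}\mathbb E_{\mathcal D}\Big[\big(F-y^{\pi,F'}\big)^2-\big(G-y^{\pi,F'}\big)^2\Big].$$

Every function here is evaluated at the logged transition $(x_h,s_{h+1})$ and the history $\omega_{F,G}(x_h)$. The logged history is discarded. The witness does not depend on $s_{h+1}$, so relabeling leaves the target unbiased. For the outcome model, put

$$\mathcal E_H(R)=\max_{R'\in\mathcal G}\mathbb E_{\mathcal D}\big[(R-Y)^2-(R'-Y)^2\big].$$

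**Relabeled Pessimistic Search (RPS).** Fix $\zeta\ge0$ and $\delta\in(0,1)$. With $Q=\max_{h\le H}|\mathcal Q_h|$, let

$$\ell=\frac{\log(4H|\Pi|Q^3/\delta)}n,\qquad \ell_0=\frac{\log(4|\mathcal G|^2/\delta)}n .$$

Call $(F_0,\dots,F_H)\in\prod_h\mathcal Q_h$ *plausible for $\pi$* if

$$\mathcal E_H(F_H)\le6\ell_0\qquad\text{and}\qquad\mathcal E_h(\pi,F_h,F_{h+1})\le2\zeta^2+6\ell\quad\text{for all }h<H.$$

Let $\underline J(\pi)$ be the minimum of $\mathbb E_{a_0\sim\pi}F_0(s_0,a_0)$ over plausible sequences, or $0$ if there are none. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\underline J(\pi)$.

### 3.2 Theoretical Analysis

**Assumption 1 (Realizability).** For each $\pi\in\Pi$ there are $F_h^\pi\in\mathcal Q_h$ with $F_H^\pi=R^\star$ and $\|F_h^\pi-\mathcal B^\pi F_{h+1}^\pi\|_\nu\le\zeta$ for all $h<H$ and $\nu\in\{d_h^\mu,d_h^\pi\}$.

**Assumption 2 (Completeness).** For each $\pi\in\Pi$, $h<H$ and $F'\in\mathcal Q_{h+1}$, some $G\in\mathcal Q_h$ satisfies $\|G-\mathcal B^\pi F'\|_{d_h^\mu}\le\zeta$.

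**Theorem 1 (Upper bound for arbitrary objectives).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the output of RPS satisfies, for every $\pi\in\Pi$,*

$$J(\pi)-J(\hat\pi)\le\Delta_\pi\big(7\sqrt{\ell_0}\big)+7H\sqrt{C_{sa}(\pi)}\,\big(\zeta+\sqrt\ell\big).$$

The proof is in Appendix C.

**Remark 1 (The coefficient $\chi_\mu$ is not needed).** Consider the affine objectives of Ren and Xie, normalized to $[0,1]$. A value class closed under their Bellman operators lifts to classes $\mathcal Q_h$ with $\zeta=0$ (Appendix C). Theorem 1 and (1) then give

$$\widetilde O\Big(L\sqrt{\kappa_\mu(\sigma)HC_{sa}(\pi^\star)/n}+H\sqrt{C_{sa}(\pi^\star)/n}\Big).$$

Their term $\sqrt{\chi_\mu(\sigma)H^4/n}$ disappears, and the $\kappa_\mu$ term improves by a factor $\sqrt H$.

## 4 Bellman-Learnable Objectives

We now restrict critics to functions of the current state and action. From here on the objective is aggregated. Rewards lie in a finite set $\Sigma\subset[0,1]$ with $|\Sigma|\ge2$, and $\sigma:\Sigma^H\to[0,1]$ is arbitrary. As in Ren and Xie, the policies in $\Pi$ are Markov. Remark 3 treats policies with memory.

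### 4.1 Bellman Schemes and the Factorization Coefficient

To ask whether some Bellman recursion works for $\sigma$, we let the learner choose the recursion.

**Definition 1 (Bellman scheme).** A *Bellman scheme of dimension $d$* is a sequence of arbitrary maps $\Gamma_h:\Sigma\times[-1,1]^d\to[-1,1]^d$ for $h=1,\dots,H$. For $f':\mathcal X_{h+1}\to[-1,1]^d$ and $x\in\mathcal X_h$, its backup is

$$(\mathcal T_r^\pi f')(x)=\mathbb E_\pi\big[\Gamma_{h+1}\big(r_{h+1}(x_{h+1}),f'(x_{h+1})\big)\,\big|\,x_h=x\big].$$

The affine recursion of Ren and Xie corresponds to $d=1$, with the critic storing the continuation value. Larger $d$ covers moments and other mean embeddings of the return, and one critic per automaton state.

For each $h<H$ and $j\le d$, the learner has a class $\mathcal F_{h,j}$ of functions $\mathcal X_h\to[-1,1]$. Put $\mathcal F_h=\prod_j\mathcal F_{h,j}$ and $\mathcal F_H=\{0\}$. We impose the usual two conditions on each scalar critic.

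**Assumption 3 (Realizability and completeness with tolerance $\xi$).** For every $\pi\in\Pi$:

1. There are $f_h^\pi\in\mathcal F_h$ such that each coordinate of $f_h^\pi-\mathcal T^\pi_{r^\star}f_{h+1}^\pi$ has norm at most $\xi$ in both $L^2(d_h^\mu)$ and $L^2(d_h^\pi)$, for all $h<H$.
2. For all $r\in\mathcal R$, $h<H$ and $f'\in\mathcal F_{h+1}$, there is $f\in\mathcal F_h$ such that each coordinate of $f-\mathcal T_r^\pi f'$ has norm at most $\xi$ in $L^2(d_h^\mu)$.

**Definition 2 (Factorization coefficient).** For $0\le h<H$, the *Hankel matrix* $A_h$ has entries $\sigma(uv)$, with $u\in\Sigma^h$ and $v\in\Sigma^{H-h}$. Let $\gamma_h(\eta)$ be the least $\gamma$ for which there are numbers $c(u)$ and Euclidean vectors $\alpha(u),\beta(v)$ with

$$\|\alpha(u)\|\le\gamma,\qquad\|\beta(v)\|\le1,\qquad\big|\sigma(uv)-c(u)-\langle\alpha(u),\beta(v)\rangle\big|\le\eta \tag{2}$$

for all $u,v$. Set $\gamma_\sigma(\eta)=\max\{1,\gamma_0(\eta),\dots,\gamma_{H-1}(\eta)\}$.

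Apart from the free offset $c(u)$, this is the approximate $\gamma_2$ norm of communication complexity. It depends only on $\sigma$.

### 4.2 Upper Bound

**Theorem 2 (Upper bound with state–action critics).** *Fix $\sigma$ and $\eta\in(0,1]$, and put $\gamma=\gamma_\sigma(\eta)$. There is a Bellman scheme of dimension $d=O(\gamma^2\eta^{-2}H\log|\Sigma|)$ and a learner with the following guarantee. If Assumption 3 holds and $|\Pi|,|\mathcal R|,|\mathcal F_{h,j}|\le M$ with $M\ge2$, then with probability at least $1-\delta$,*

$$J(\pi^\star)-J(\hat\pi)\le\Delta_{\pi^\star}\big(7\sqrt{\ell_0}\big)+7H\sqrt{C_{sa}(\pi^\star)}\,\big(4\eta+2\gamma\xi+\sqrt\ell\big),$$

*where $\ell_0\lesssim\log(M/\delta)/n$ and $\ell\lesssim(d\log M+\log(H/\delta))/n$.*

The scheme decodes the critics into a distribution over reward suffixes, prepends the current reward, and encodes the result for the previous cut. The learner runs RPS on the decoded critics. The proof is in Appendix D.

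### 4.3 Lower Bound

Theorem 2 uses about $\gamma^2$ critics, each accurate to about $1/\gamma$. Both requirements are necessary for every objective.

**Theorem 3 (Lower bound for every scheme).** *Fix $\sigma$, a cut $1\le h<H$, $\varepsilon\in(0,1/8]$ and $C\ge4$, and put $\gamma=\gamma_h(8\varepsilon)$. Take any Bellman scheme, of dimension $d$, and any $\xi\ge0$, such that*

$$\text{(a) }\ \xi\gamma\ge8\varepsilon\qquad\text{or}\qquad\text{(b) }\ 4(d+1)<\gamma^2 .$$

*If $n\le(C/2)^h/8$, then every learner has $J(\pi^\star)-J(\hat\pi)>\varepsilon$ with probability at least $2/7$ on some instance with the following properties:*

- *Assumption 3 holds with tolerance $\xi$.*
- *$|\Pi|=2$, and $\mathcal R$ and all critic classes are singletons.*
- *There are at most two actions, and $C_{sa}(\pi)\le C$ for every policy $\pi$.*

*The learner may know $\mu$ and may return any history-dependent policy.*

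The proof is in Appendix E.

**Remark 2 (Scope of the lower bound).** The bound is information-theoretic: the learner may use the trajectories in any way. The reward is known, so the bound also holds under process supervision. In case (a) the hard MDPs do not depend on the scheme. Case (b) allows $\xi=0$.

### 4.4 Characterization

Fix $C$, $\kappa$ and $M\ge2$. Consider all instances with $C_{sa}(\pi^\star)\le C$, $\kappa_\mu(\sigma)\le\kappa$ and $|\Pi|,|\mathcal R|,|\mathcal F_{h,j}|\le M$. A scheme and a learner *succeed at tolerance $\xi$* if, on every such instance satisfying Assumption 3, they achieve $J(\pi^\star)-J(\hat\pi)\le\varepsilon$ with probability at least $3/4$.

Let $N_\sigma(\varepsilon)$ be the least $n\ge1$ for which some scheme, of any dimension, and some learner succeed from $n$ trajectories at tolerance $n^{-1/2}$. Thus approximation errors are allowed only at the level of the sampling error.

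**Theorem 4 (Characterization of Bellman-learnable objectives).** *For every $\sigma$, $\varepsilon\in(0,1/8]$ and $C\ge2|\Sigma|$,*

$$\frac{\gamma_\sigma(8\varepsilon)^2}8\ \le\ N_\sigma(\varepsilon)\ \lesssim\ \left(\gamma_\sigma\Big(\frac\varepsilon{56H\sqrt C}\Big)^2\,\frac{H^5C^2\log|\Sigma|}{\varepsilon^4}+\frac{L^2\kappa HC}{\varepsilon^2}\right)\log M .$$

*The upper bound holds for all $C\ge1$. For any family of aggregation rules, the following are equivalent.*

1. *$N_\sigma(\varepsilon)$ is polynomial in $H$, $|\Sigma|$, $C$, $1/\varepsilon$, $L^2\kappa$ and $\log M$.*
2. *Some scheme and learner succeed at tolerance $0$, with dimension and sample size polynomial in the same parameters.*
3. *$\gamma_\sigma(\eta)$ is polynomial in $H$, $|\Sigma|$ and $1/\eta$.*
4. *Every Hankel matrix $A_h$ is entrywise within $\eta$ of a matrix whose rank is polynomial in $H$, $|\Sigma|$ and $1/\eta$.*

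The proof is in Appendix F. Appendix G derives the following values. The first four hold at $\eta=0$, and the last two at small constant $\eta$.

| Objective | $\gamma_\sigma$ |
|---|---|
| Any affine recursion: sum, all-success, game-over, exponential utility | at most $\sqrt2$ |
| Max-reward; shortfall below a target | $1$ |
| Probability that the return reaches a target, with rewards in multiples of $1/B$ | $O(\log(HB))$ |
| Reward machine with $k$ states | at most $\sqrt{k+1}$ |
| Visiting all of $m$ goals | $\exp(\widetilde\Theta(\sqrt m))$ |
| Inner product modulo 2 of the two halves of the episode | $\Theta(2^{H/4})$ |

**Remark 3 (Policies with memory).** Theorem 2 extends to controllers with $K$ memory states, using one copy of the critics per memory state. The bound holds with $d$ replaced by $Kd$ and $\xi$ by $\sqrt K\xi$. Coverage is still required only for the original state–action pairs (Appendix D).

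## 5 Conclusion

An objective does not need an exact Bellman recursion to be learned offline. With history-dependent critics, state–action coverage suffices for the control part of every objective. With state–action critics, polynomial learning is possible exactly when the Hankel matrices of the objective have polynomial approximate rank.

**Limitations.** The information carried by the labels enters through $\Delta_\pi$ or $\kappa_\mu(\sigma)$, and we do not characterize when it is adequate. Theorem 4 concerns critics defined by conditional means, and it does not constrain a learner that is given a class of transition models. It also makes no claim about exponentially many exactly specified critics. The polynomial factors are not optimized, and our algorithms are not computationally efficient in general.

# Appendix

## A Related Work

**Outcome-based RL.** The closest work is Ren and Xie (2026), from which we take the model and $\kappa_\mu(\sigma)$. For sums, Jia et al. (2025) bound the outcome transfer error by state–action concentrability. Zhan et al. (2023) allow general trajectory rewards, with dynamics that are known or lie in a given model class. We assume no model class.

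**Offline RL theory.** RPS follows the version-space pessimism of Xie et al. (2021) and the loss correction of Antos et al. (2008). Testing two hypotheses where they differ goes back to Birgé (1983) and Yatracos (1985). Xie and Jiang (2021) use pairwise tests of value functions for another purpose. Our addition is the witness history, which gives a Bellman error bound that is uniform over histories. Hiding state identities and stretching an instance over many steps are established lower-bound devices (Foster et al., 2022; Jia et al., 2024).

**Generalized objectives.** Relabeling a transition with other automaton states is standard for reward machines (Toro Icarte et al., 2022). For risk-sensitive online RL, the model-free bound of Wang et al. (2024) uses coverage of an augmented MDP and pays for the number of possible returns. Theorem 1 has no corresponding factor.

**Statistics that admit a recursion.** Rowland et al. (2019) and Marthe et al. (2023) characterize statistics of the additive return that obey exact recursions. The decode-and-encode step of Theorem 2 is an imputation strategy in the sense of Rowland et al. Wenliang et al. (2024) analyze error propagation for mean embeddings. Hankel rank is the classical measure of linear memory (Fliess, 1974), and Das and Das (2026) use it to limit the expressiveness of operator-valued models. These works do not give a matching statistical lower bound for each objective against all recursions.

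**Factorization norms.** The link between the approximate $\gamma_2$ norm and approximate rank, which is the equivalence of items 3 and 4 in Theorem 4, is known (Linial et al., 2007; Lee and Shraibman, 2009). The dual certificate in Lemma 3 is that of the generalized discrepancy method (Razborov, 2003; Linial and Shraibman, 2009; Sherstov, 2011), followed by a standard change of density. The new step is its use as a transition kernel.

## B Technical Lemmas

### B.1 The Witness Test

**Lemma 1.** *Let $\mathcal D$ hold $n$ independent copies of a pair $(x,w)$ with $x\sim\nu$. Let $\Omega$ be finite, let $y(\omega,x,w)\in[0,1]$, and put $T(\omega,x)=\mathbb E[y(\omega,x,w)\mid x]$. Fix $[0,1]$-valued $F,G$, and let $Z=(F-y)^2-(G-y)^2$, evaluated at $\omega=\omega_{F,G}(x)$. For any $\ell>0$, with probability at least $1-2e^{-n\ell}$,*

$$\tfrac14\|F-G\|_\nu^2-4\|G-T\|_\nu^2-6\ell\ \le\ \mathbb E_{\mathcal D}Z\ \le\ 2\|F-T\|_\nu^2+6\ell .$$

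*Proof.* Let $D=\|F-G\|_\nu$. Below, all functions are evaluated at the witness, so $\mathbb E(F-G)^2=D^2$. We have $|Z|\le1$ and $Z=(F-G)(F+G-2y)$, and hence $\mathbb EZ^2\le4D^2$. By Bernstein's inequality, with the stated probability,

$$|\mathbb E_{\mathcal D}Z-\mathbb EZ|\le\sqrt{8D^2\ell}+\tfrac43\ell\le\tfrac12D^2+6\ell .$$

The witness is a function of $x$, so $\mathbb EZ=\mathbb E[(F-G)(F+G-2T)]$. Now

$$F+G-2T=2(F-T)-(F-G)=(F-G)+2(G-T).$$

Cauchy–Schwarz therefore gives

$$D^2-2D\|G-T\|_\nu\le\mathbb EZ\le2D\|F-T\|_\nu-D^2 .$$

Combine this with the concentration bound, using $2Da\le D^2/2+2a^2$ on the right and $2Db\le D^2/4+4b^2$ on the left. ∎

### B.2 Factorization Lemmas

Write $|w|_d^2=d^{-1}\sum_jw_j^2$ for $w\in\mathbb R^d$. We use one consequence of John's theorem.

**Fact 1 (Linial et al., 2007).** *A matrix of rank $k$ with entries in $[-b,b]$ can be written as $[\langle\alpha(u),\beta(v)\rangle]$ with $\|\alpha(u)\|\le b\sqrt k$ and $\|\beta(v)\|\le1$.*

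The next lemma is a standard Gaussian rounding argument.

**Lemma 2.** *Suppose $A\in\mathbb R^{U\times V}$ has a representation (2) with $0<\eta\le1\le\gamma$. Let $d\ge c_0\gamma^2\eta^{-2}\log(2|U||V|)$, for a universal constant $c_0$. Then there are $\phi:V\to\{\pm1\}^d$ and $\psi:U\to\mathbb R^d$ with $|\psi(u)|_d\le2\gamma$ and*

$$\Big|A_{uv}-c(u)-\frac1d\sum_j\psi_j(u)\phi_j(v)\Big|\le2\eta\qquad\text{for all }u,v.$$

*Consequently, for any laws $q,q'$ on $V$,*

$$\max_u\big|\mathbb E_{v\sim q}A_{uv}-\mathbb E_{v\sim q'}A_{uv}\big|\le4\eta+2\gamma\,\big|\mathbb E_q\phi-\mathbb E_{q'}\phi\big|_d . \tag{3}$$

*Proof.* By adding a coordinate on which $\alpha$ vanishes, we may assume $\|\beta(v)\|=1$. Take independent standard Gaussian vectors $g_j$ and set

$$\phi_j(v)=\operatorname{sign}\langle g_j,\beta(v)\rangle,\qquad\psi_j(u)=\sqrt{\pi/2}\,\langle g_j,\alpha(u)\rangle .$$

Decomposing $\alpha(u)$ along $\beta(v)$ gives $\mathbb E[\psi_j(u)\phi_j(v)]=\langle\alpha(u),\beta(v)\rangle$. The product has absolute value $|\psi_j(u)|$, so it is sub-Gaussian with parameter $O(\gamma)$. Its average over $j$ therefore deviates from its mean by more than $\eta$ with probability at most $2e^{-c'd\eta^2/\gamma^2}$. A chi-squared tail bound gives $\mathbb P(|\psi(u)|_d>2\gamma)\le e^{-c'd}$. A union bound proves the first claim. In (3) the offsets $c(u)$ cancel, and Cauchy–Schwarz bounds what remains. ∎

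**Lemma 3 (Dual certificate).** *Fix a cut $h$ and $\eta,\xi>0$ with $\xi\gamma_h(\eta)\ge\eta$. Write $A_u$ for row $u$ of $A_h$. There are a law $p$ on prefixes and signed measures $e_u$ on suffixes, with total mass $0$ and $\|e_u\|_1\le1$, such that*

$$\langle A_u,e_u\rangle\ge0,\qquad\mathbb E_{u\sim p}\langle A_u,e_u\rangle\ge\frac\eta2,\qquad\mathbb E_{u\sim p}\langle\varphi,e_u\rangle^2\le\xi^2\ \text{ for every }\varphi:\Sigma^{H-h}\to[-1,1].$$

*Proof.* Define three sets of matrices:

- $B_\infty$, those with entries in $[-1,1]$;
- $B_2$, those of the form $[\langle\alpha(u),\beta(v)\rangle]$ with all vectors of norm at most $1$;
- $B_0$, those that are constant along each row.

The set $B_2$ is convex, by taking weighted direct sums of the vectors. Thus $\mathcal K=B_\infty+\xi^{-1}B_2+B_0$ is convex and contains $0$ in its interior. If $A_h\in t\mathcal K$ for some $0<t<\eta$, then $\gamma_h(\eta)\le t/\xi<\eta/\xi$, contrary to the hypothesis. So the gauge of $\mathcal K$ at $A_h$ is at least $\eta$.

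By Hahn–Banach, there is a matrix $\Psi$ with $\langle\Psi,A_h\rangle\ge\eta$ and $\langle\Psi,\cdot\rangle\le1$ on $\mathcal K$. Testing against $B_0$, $B_\infty$ and $B_2$ shows that the rows $\Psi_u$ sum to zero, that $\sum_u\|\Psi_u\|_1\le1$, and that

$$\sum_u\Big\|\sum_v\Psi_{uv}\beta(v)\Big\|\le\xi\qquad\text{whenever all }\|\beta(v)\|\le1. \tag{4}$$

Discard the zero rows. For a probability vector $a$ on the remaining rows and a positive semidefinite $G$ with diagonal entries at most $1$, put

$$\Phi(a,G)=\sum_u\frac{\Psi_uG\Psi_u^\top}{a_u+\|\Psi_u\|_1}.$$

Fix $G$ and let $t_u=(\Psi_uG\Psi_u^\top)^{1/2}$. Since $G$ is a Gram matrix, (4) gives $\sum_ut_u\le\xi$. Choosing $a$ proportional to $t$, or arbitrarily if $t=0$, gives $\Phi(a,G)\le\xi^2$.

The function $\Phi$ is continuous, convex in $a$ and linear in $G$, and both domains are compact and convex. By the minimax theorem, a single $a$ satisfies $\Phi(a,G)\le\xi^2$ for all $G$. Set

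$$w_u=a_u+\|\Psi_u\|_1,\qquad W=\sum_uw_u\in[1,2],\qquad p(u)=w_u/W,\qquad e_u=\Psi_u/w_u .$$

Then $\mathbb E_p\langle A_u,e_u\rangle=\langle\Psi,A_h\rangle/W\ge\eta/2$ and $\mathbb E_p\langle\varphi,e_u\rangle^2=\Phi(a,\varphi\varphi^\top)/W\le\xi^2$. Finally, replace $e_u$ by $-e_u$ wherever $\langle A_u,e_u\rangle<0$. This preserves both bounds. ∎

## C Proof of the Upper Bound for Arbitrary Objectives

**Concentration.** Apply Lemma 1 to every tuple $(h,\pi,F,G,F')$, with $(x,w)=(x_h,s_{h+1})$ and $T=\mathcal B^\pi F'$. Apply it also to every pair in $\mathcal G$, with $(x,w)=(\tau,Y)$, a one-point set $\Omega$, $T=R^\star$ and level $\ell_0$. By a union bound, all the conclusions hold with probability at least $1-\delta$. We work on this event.

**Plausible sequences.** By the upper bound in Lemma 1, the sequence $F^\pi$ of Assumption 1 is plausible for $\pi$.

Conversely, let $(F_h)$ be plausible for $\pi$. For $h<H$, Assumption 2 provides $G$ within $\zeta$ of $\mathcal B^\pi F_{h+1}$. The lower bound in Lemma 1 gives

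$$\tfrac14\|F_h-G\|_{d_h^\mu}^2-4\zeta^2-6\ell\le2\zeta^2+6\ell .$$

By the triangle inequality,

$$\|F_h-\mathcal B^\pi F_{h+1}\|_{d_h^\mu}\le6\zeta+7\sqrt\ell . \tag{5}$$

The same argument, comparing $F_H$ with $R^\star$, gives $\mathbb E_\mu(F_H-R^\star)^2\le48\ell_0$.

**Pessimism.** For any sequence $(F_h)$, telescoping along a trajectory of $\pi$ gives

$$\big|\mathbb E_\pi F_H-\mathbb E_\pi F_0\big|=\Big|\sum_{h<H}\mathbb E_\pi\big[\mathcal B^\pi F_{h+1}-F_h\big]\Big|\le\sum_{h<H}\|F_h-\mathcal B^\pi F_{h+1}\|_{d_h^\pi}. \tag{6}$$

Applying (6) to $F^{\hat\pi}$ gives $\underline J(\hat\pi)\le J(\hat\pi)+H\zeta$.

Our norm integrates a function of $x_h$ alone, so $\|\cdot\|_{d_h^\pi}\le\sqrt{C_{sa}(\pi)}\,\|\cdot\|_{d_h^\mu}$. Applying (5) and (6) to the sequence that attains $\underline J(\pi)$ gives

$$\underline J(\pi)\ge J(\pi)-\Delta_\pi(7\sqrt{\ell_0})-H\sqrt{C_{sa}(\pi)}\,(6\zeta+7\sqrt\ell).$$

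Since $\underline J(\hat\pi)\ge\underline J(\pi)$ and $C_{sa}(\pi)\ge1$, Theorem 1 follows. ∎

The proof treats each policy separately, so the classes $\mathcal Q_h$ with $h<H$ may depend on $\pi$.

**The lift in Remark 1.** Let $\sigma_h$ be the affine stage maps of Ren and Xie, with slopes in $[0,1]$. For $1\le h<H$, lift a reward $r$ and a value function $f_h$ to

$$(\omega,x)\mapsto\sigma_1\big(r_1(x_1),\dots\sigma_{h-1}(r_{h-1}(x_{h-1}),f_h(x))\dots\big).$$

The outcome $R(\cdot\,;r)$ is the lift of the last-stage value function of $r$. Let $\mathcal Q_0$ consist of the backups of $\mathcal Q_1$. By affinity, $\mathcal B^\pi$ sends the lift of a value function to the lift of its backup. Hence Assumptions 1 and 2 hold with $\zeta=0$. Each lift is within $1$ of the lift of an exact value function, so it takes values in $[-1,2]$. Rescaling to $[0,1]$ changes only constants.

## D Proof of the Upper Bound with State–Action Critics

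**The scheme.** Apply Lemma 2 to each $A_h$ with a common dimension $d=O(\gamma^2\eta^{-2}H\log|\Sigma|)$. This gives features $\phi_h:\Sigma^{H-h}\to\{\pm1\}^d$ for $h<H$.

For $w\in[-1,1]^d$, fix a law $q_h[w]$ on $\Sigma^{H-h}$ that minimizes $|\mathbb E_q\phi_h-w|_d$. Let $q_H[w]$ be the point mass on the empty word. Define

$$\Gamma_h(z,w)=\mathbb E_{v\sim q_h[w]}\,\phi_{h-1}(zv).$$

**Decoded critics.** For $r\in\mathcal R$ and $f\in\mathcal F_h$, let

$$\Lambda_h(r,f)(x_0,\dots,x_h)=\mathbb E_{v\sim q_h[f(x_h)]}\,\sigma(uv),\qquad u=\big(r_1(x_1),\dots,r_h(x_h)\big).$$

Let $\mathcal Q_h$ be the set of these functions. They take values in $[0,1]$. Moreover $\mathcal Q_H=\mathcal G$ and $|\mathcal Q_h|\le M^{d+1}$.

**Backups.** Fix $\pi$, $r$, $f'\in\mathcal F_{h+1}$ and $x\in\mathcal X_h$. Draw the next pair $x'$ from $x$ under $\pi$, and then draw $v'\sim q_{h+1}[f'(x')]$. Let $\bar q_x$ be the law of the word $r_{h+1}(x')v'$. Since $\pi$ is Markov, $\bar q_x$ does not depend on the history. The definitions give

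$$\big(\mathcal B^\pi\Lambda_{h+1}(r,f')\big)(\omega,x)=\mathbb E_{v\sim\bar q_x}\sigma(uv),\qquad\mathbb E_{\bar q_x}\phi_h=(\mathcal T_r^\pi f')(x).$$

For $f\in\mathcal F_h$, the vector $\mathbb E_{q_h[f(x)]}\phi_h$ is the Euclidean projection of $f(x)$ onto the convex hull of the features. This hull contains $(\mathcal T_r^\pi f')(x)$, and projection does not increase the distance to a point of the hull. By (3),

$$\max_\omega\big|\Lambda_h(r,f)-\mathcal B^\pi\Lambda_{h+1}(r,f')\big|(\omega,x)\le4\eta+2\gamma\,\big|f(x)-(\mathcal T_r^\pi f')(x)\big|_d . \tag{7}$$

If each coordinate of $f-\mathcal T_r^\pi f'$ has $L^2(\nu)$ norm at most $\xi$, the right side of (7) has $L^2(\nu)$ norm at most $4\eta+2\gamma\xi$. So Assumption 3 implies Assumptions 1 and 2 with $\zeta=4\eta+2\gamma\xi$. Theorem 1 now gives Theorem 2. ∎

**Controllers (Remark 3).** Suppose the memory $m_h\in[K]$ is a function of $(m_{h-1},x_h)$, and $a_{h+1}\sim\pi(\cdot\mid m_h,s_{h+1})$. The backup of copy $m$ of the critics draws the next action with memory $m$, then reads the copy indexed by the updated memory. Impose Assumption 3 on all $Kd$ coordinates.

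In $\Lambda_h$, use the copy indexed by $m_h(\omega,x)$. Then (7) holds with a maximum over copies on the right. Bounding this maximum by the root of the sum of squares replaces $\xi$ by $\sqrt K\xi$.

## E Proof of the Lower Bound

Fix the scheme and the cut $h$. For a suffix $v=(v_1,\dots,v_{H-h})$, define

$$\phi(v)=\Gamma_{h+1}\big(v_1,\Gamma_{h+2}(v_2,\dots\Gamma_H(v_{H-h},0)\dots)\big)\in[-1,1]^d .$$

### E.1 Suffix Laws That the Critics Cannot Separate

We first find a law $p$ on prefixes and signed measures $e_u$, with mass $0$ and $\|e_u\|_1\le1$, such that

$$g_u:=\langle A_u,e_u\rangle\ge0,\qquad g:=\mathbb E_pg_u\ge4\varepsilon,\qquad\mathbb E_p\langle\phi_j,e_u\rangle^2\le\xi^2\ \text{ for all }j. \tag{8}$$

In case (a), this is Lemma 3 with $\eta=8\varepsilon$.

In case (b), let $E=\operatorname{span}\{1,\phi_1,\dots,\phi_d\}$. Suppose every row of $A_h$ were within $8\varepsilon$ of $E$ in the sup norm. The approximating matrix would have rank at most $d+1$ and entries in $[-2,2]$. Fact 1 would then give $\gamma\le2\sqrt{d+1}$, contrary to (b). So some row $u$ is farther than $8\varepsilon$ from $E$. By duality, there is $e_u\perp E$ with $\|e_u\|_1\le1$ and $\langle A_u,e_u\rangle>8\varepsilon$. Take $p$ to be the point mass at $u$.

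Fix any suffix $v^\circ$ and put $\bar q_u=|e_u|+(1-\|e_u\|_1)\delta_{v^\circ}$. Then $\bar q_u+e_u$ and $\bar q_u-e_u$ are probability laws, each at most $2\bar q_u$.

### E.2 The Hard Instances

Let $T=4n(n+1)$. An instance is indexed by a sign $\theta\in\{\pm1\}$ and by masks $\rho_k(t)\in\{\pm1\}$ for $k\in[h]$ and $t\in[T]$.

At steps $k=1,\dots,h$, the state is a triple $(u,t,o)$, consisting of a prefix, a tag and a displayed sign. Its *hidden sign* is $b_k=o\,\rho_k(t)$. The dynamics are as follows.

- At step $0$ the action is $a_0\in\{\pm1\}$. The environment draws $u\sim p$ and a uniform tag $t$, and sets $b_1=\theta a_0$.
- At steps $1,\dots,h$ there are two actions. *Keep* sets $b_{k+1}=b_k$, and *erase* draws $b_{k+1}$ as a fresh fair sign.
- For $k<h$, the next state is $(u,t,b_{k+1}\rho_{k+1}(t))$.
- After step $h$, the state is a suffix $v\sim\bar q_u+b_{h+1}e_u$. It stays fixed, and there is one action.

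The rewards at steps $1,\dots,H$ spell the word $uv$, and $Y=\sigma(uv)$. The reward function is the same in all instances, so we take $\mathcal R=\{r^\star\}$.

The behavior policy chooses $a_0$ uniformly and keeps with probability $2/C$, independently at each step. Let $\Pi=\{\pi^+,\pi^-\}$, where $\pi^\pm$ plays $a_0=\pm1$ and then always keeps.

**Values.** With $J_0=\mathbb E_p\langle A_u,\bar q_u\rangle$, every policy satisfies

$$J(\pi)=J_0+\mathbb E_\pi[b_{h+1}g_u]\in[J_0-g,\ J_0+g]. \tag{9}$$

The policy $\pi^\theta$ attains $J_0+g$.

**Coverage.** Under $\mu$, each $b_k$ is fair and independent of $(u,t)$. At steps $1,\dots,h$, each state–action pair therefore has probability at least $p(u)/(TC)$ under $\mu$. It has probability at most $p(u)/T$ under any policy. At the other steps the ratio is at most $2$. So $C_{sa}(\pi)\le C$ for every $\pi$.

**Critic classes.** Define critics that ignore the tag, the displayed sign and the action. Start with $f_H=0$ and set

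$$
\begin{aligned}
f_k(v)&=\Gamma_{k+1}(v_{k+1-h},f_{k+1}(v))&&(h<k<H),\\
f_h(u)&=\mathbb E_{\bar q_u}\phi,\\
f_k(u)&=\Gamma_{k+1}(u_{k+1},f_{k+1}(u))&&(1\le k<h),\\
f_0&=\mathbb E_{u\sim p}\Gamma_1(u_1,f_1(u)).
\end{aligned}
$$

Let $\mathcal F_{k,j}=\{f_{k,j}\}$. For every Markov policy, the Bellman residual vanishes at all layers except $h$. At layer $h$, its $j$th coordinate has absolute value $\mathbf 1\{\text{keep}\}\,|\langle\phi_j,e_u\rangle|$. The prefix has law $p$ under every policy, so (8) gives both parts of Assumption 3. None of the classes depends on $\theta$ or $\rho$.

### E.3 Indistinguishability

Draw $\theta$ and all masks independently and uniformly. Run the learner on $n$ trajectories, and then run its output $\hat\pi$ for one test episode.

Let $\mathsf{Bad}$ be the event that two of the $n+1$ tags coincide, or that some training trajectory never erases. Then

$$\mathbb P(\mathsf{Bad})\le\binom{n+1}2\frac1T+n\Big(\frac2C\Big)^h\le\frac14 .$$

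This event depends only on the tags and the training actions. It is therefore independent of $\theta$, of the masks and of the test prefix.

Condition on tags and training actions outside $\mathsf{Bad}$. Each mask is then used at most once. So the displayed signs are independent fair signs, independent of $\theta$, of the prefixes and of the signs drawn by *erase*. In each training trajectory, $b_{h+1}$ is the sign drawn at the last erase. The training data are thus independent of $\theta$.

In the test episode, the actions depend only on the training data, the prefix, the tag, the displayed signs and private randomness. The sign $b_{h+1}$ equals either $\theta a_0$ or a sign drawn by *erase*. In both cases it has mean zero given the prefix and the actions.

Hence only $\mathsf{Bad}$ contributes to $\mathbb E[b_{h+1}g_u]$, and it contributes at most $g/4$. By (9), the suboptimality $X=J(\pi^\star)-J(\hat\pi)$ satisfies $\mathbb EX\ge3g/4$ and $X\le2g$. Therefore

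$$\mathbb P(X>g/4)\ge\frac{3/4-1/4}{2-1/4}=\frac27 .$$

Since $g/4\ge\varepsilon$, some fixed $(\theta,\rho)$ proves Theorem 3. ∎

## F Proof of the Characterization

**Upper bound.** Use Theorem 2 and (1) with $\delta=1/4$, $\xi=n^{-1/2}$ and $\eta=\varepsilon/(56H\sqrt C)$. The $\eta$ term is at most $\varepsilon/2$, and

$$d=O\big(\gamma_\sigma(\eta)^2H^3C\varepsilon^{-2}\log|\Sigma|\big).$$

The other terms sum to at most $\varepsilon/2$ once $n$ exceeds a constant multiple of $(H^2Cd+L^2\kappa HC)\varepsilon^{-2}\log M$.

**Lower bound.** Fix $h\ge1$ and let $\gamma=\gamma_h(8\varepsilon)$. Fact 1 gives $\gamma^2\le|\Sigma|^h\le(C/2)^h$. Suppose $n\le\gamma^2/8$. Then $n\le(C/2)^h/8$ and $\gamma n^{-1/2}\ge1\ge8\varepsilon$. By Theorem 3(a), every scheme and learner fail with probability at least $2/7>1/4$. So $N_\sigma(\varepsilon)\ge\gamma^2/8$. The remaining terms in the definition of $\gamma_\sigma$ are at most $1$, and $N_\sigma(\varepsilon)\ge1$.

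**Equivalences.** The upper bound and its scheme show that item 3 implies items 1 and 2.

For the converses, take $C=2|\Sigma|$, $M=2$ and $\kappa=0$. The hard instances are admissible because their reward class is a singleton. Item 1 then implies item 3 by the lower bound. Under item 2, Theorem 3(b) shows that at each cut $h\ge1$, either $\gamma_h(8\varepsilon)^2\le4(d+1)$ or $\gamma_h(8\varepsilon)^2\le|\Sigma|^h<8n$. This again gives item 3.

Finally, Lemma 2 shows that item 3 implies item 4, and Fact 1 gives the reverse implication. ∎

## G Examples of Generalized Objectives

All objectives below are normalized to $[0,1]$.

**Affine recursions and reward machines.** An affine recursion gives $\sigma(uv)=c(u)+W(u)V(v)$, whatever its coefficients. So each $A_h$ has rank at most $2$. For a deterministic reward machine with $k$ states, the suffix contribution depends on $u$ only through the machine state, so the rank is at most $k+1$. Fact 1 gives both entries in the table. Thus the $2^H$ lower bound of Ren and Xie for all-success is entirely a cost of the labels.

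**Max-reward and shortfall.** For $a,b\in[0,1]$,

$$\max\{a,b\}=a+\int_0^1\mathbf 1\{t\ge a\}\,\mathbf 1\{t<b\}\,dt .$$

Taking $a$ and $b$ to be the maxima of the prefix and the suffix gives (2) with $\gamma=1$ and $\eta=0$. If instead $a$ and $b$ are the two partial sums divided by $H$, then for $\lambda\in[0,1]$,

$$(\lambda-a-b)_+=\int_0^1\mathbf 1\{t\ge a\}\,\mathbf 1\{t<\lambda-b\}\,dt .$$

So the shortfall objective $1-(\lambda-a-b)_+$, which underlies CVaR, also has $\gamma_\sigma(0)=1$.

**Target probability.** Let rewards be multiples of $1/B$, and let $\sigma=\mathbf 1\{\sum_hz_h\ge\lambda\}$. Up to repeated rows and columns, $A_h$ is a submatrix of $[\mathbf 1\{i>j\}]$ on $k$-bit integers, with $k=O(\log(HB))$. Split this matrix according to the first bit at which $i$ and $j$ differ. Each of the $k$ pieces factors through vectors that are zero or standard basis vectors, indexed by the common leading bits. Hence $\gamma_\sigma(0)\le k$.

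**Visiting all goals.** Let $\Sigma$ consist of a blank and $m$ goal symbols, let $H\ge2m$, and let $\sigma=1$ exactly when every goal occurs. Write $S(u)$ for the set of goals missing from $u$. Then

$$\sigma(uv)=\mathbf 1\{S(u)\cap S(v)=\emptyset\}.$$

At the cut $h=m$, all pairs of sets occur, so $A_m$ contains the disjointness matrix. That matrix is a Kronecker power of an invertible $2\times2$ matrix and has rank $2^m$. A reward machine therefore needs at least $2^m-1$ states.

*Upper bound.* We use approximate inclusion–exclusion (Linial and Nisan, 1990). For $\eta\le1/3$, the function $\mathrm{OR}_m$ is within $\eta$ on $\{0,1\}^m$ of a multilinear polynomial of degree $k=O(\sqrt{m\log(1/\eta)})$ (Buhrman et al., 1999). This polynomial has at most $(m+1)^k$ monomials, and Möbius inversion bounds each coefficient by $2^{k+1}$. Substitute $\mathbf 1\{i\in S(u)\}\mathbf 1\{i\in S(v)\}$ for the $i$th variable. Every monomial becomes a product of an indicator of $u$ and an indicator of $v$. Hence $\gamma_\sigma(\eta)\le2(2m+2)^k$.

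*Lower bound.* By Sherstov (2011, Theorem 1.4), a matrix within $1/6$ of the $\pm1$-valued $(2t,t,\mathrm{OR}_t)$-pattern matrix has rank at least $2^{\deg_{1/3}(\mathrm{OR}_t)}/49$. Here $\deg_{1/3}(\mathrm{OR}_t)=\Omega(\sqrt t)$ is the approximate degree (Nisan and Szegedy, 1994).

The pattern matrix evaluates clauses on assignments to $2t$ variables. After conversion to $\{0,1\}$ values, it is a submatrix of disjointness on the $4t$ literals. With $t=\lfloor m/4\rfloor$, every matrix within $1/12$ of the disjointness matrix therefore has rank $2^{\Omega(\sqrt m)}$. Lemma 2, applied to that matrix, yields $\gamma_m(1/24)\ge2^{\Omega(\sqrt m)}$ for large $m$.

Now take $C=4$ and $\varepsilon=1/192$, with $H$, $L^2\kappa$ and $\log M$ polynomial in $m$. Theorem 3(a) at the cut $h=m$ and the upper bound of Theorem 4 give

$$N_\sigma(\varepsilon)=\exp\big(\widetilde\Theta(\sqrt m)\big).$$

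**Inner product.** Let $H=2m$, $\Sigma=\{0,1\}$ and $\sigma(z)=\sum_{i\le m}z_iz_{i+m}\bmod2$. Every $A_h$ has rank at most $D=2^m$, so $\gamma_\sigma(0)\le\sqrt D$.

At the middle cut, test (2) against the matrix $\Psi_{uv}=-(-1)^{\langle u,v\rangle}/(D(D-1))$, restricted to $u\ne0$. Its rows are orthogonal and sum to zero, its entries have absolute sum $1$, and $\langle\Psi,A_m\rangle=1/2$. By Cauchy–Schwarz, its inner product with $[\langle\alpha(u),\beta(v)\rangle]$ is at most $\gamma/\sqrt{D-1}$. Hence $\gamma_m(\eta)\ge(1/2-\eta)\sqrt{D-1}$. By Theorem 4, the sample complexity at small constant accuracy is $2^{H/2}$, up to polynomial factors.
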